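# ADAPTIVE SAMPLING VERSUS NONLINEAR APPROXIMATION OF RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random field on $[0,1]^d$ with unknown mean and covariance is to be reconstructed or integrated from $n$ values of one realization. We prove an oracle inequality for a randomized sequential design. It requires a saturation condition in mean square, which permits singular spatial inhomogeneity. For Brownian motion with an arbitrary unknown time change the inequality is sharp up to logarithms. Suppose that the $L_p$-error $n^{-s}$, with $s\ge 1/2$ and $p<\infty$, is achievable for known time change, or by splines with $n$ free knots. Then the minimax order of adaptive sampling is $n^{-\min(s,(s+1)/p)}$. For these processes, adaptive sampling therefore attains the order of nonlinear approximation if and only if $(p-1)s\le1$.

## 1. Introduction

Let $Y(t)$, $t\in D=[0,1]^d$, be a Gaussian random function. One realization may be evaluated at $n$ points, and we wish to predict either the whole realization (*reconstruction*) or its integral (*integration*). If the law of $Y$ is known, the points can be fixed in advance without loss. See Sacks and Ylvisaker (1966), Traub, Wasilkowski, and Woźniakowski (1988), and Ritter (2000) for this theory.

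Müller-Gronbach and Ritter (1998) consider an unknown law. Their model is
$$Y(t)=m(t)+g(t)\,X(f(t)),\qquad t\in[0,1],\tag{1}$$
where $X$ behaves locally like Brownian motion, the unknown functions $m,g,f$ are smooth, and $g,f'>0$. They show that a two-stage design is asymptotically as good as the best design for known $m,g,f$. Under these assumptions adaption improves only the asymptotic constant, since equidistant points already have the optimal order. In Remark 6 of their paper (we use the numbering of the 1997 preprint) they propose a comparison of adaptive sampling with nonlinear approximation, which has access to the entire realization.

Two questions result. Can a sequential design replace knowledge of the covariance when the inhomogeneity is strong enough to change the order of convergence? Can $n$ function values do as well as the best $n$-term approximation of the realization?

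We answer both questions, up to logarithmic factors, for $Y=X\circ f$ with $X$ a Brownian motion and $f$ an *arbitrary* continuous nondecreasing function. For singular $f$ the error with known $f$ may decay like $n^{-s}$ with arbitrarily large $s$. We show that the minimax exponent for $L_p$-reconstruction with unknown $f$ is
$$\min\Big(s,\ \frac{s+1}{p}\Big),\qquad s\ge\tfrac12,\quad 1\le p<\infty .\tag{2}$$
The same formula holds if $s$ is the exponent of approximation by splines with free knots. Nonadaptive methods cannot exceed the exponent $1/p$. In $L_2$, for instance, adaption recovers the full order as long as $s\le1$. Beyond this point every method loses a power of $n$. We also determine the minimax exponent for integration, and for uniform reconstruction when $f$ is Hölder continuous with exponent at most $1/3$.

The upper bounds follow from an oracle inequality that holds in every dimension, for local polynomial approximation of any degree, and for finite $n$. Its hypothesis is that on each dyadic cube a fixed grid sees a fixed fraction of the local error *in mean square*. Neither stationarity nor a local scaling limit is assumed. The hypothesis covers fractional Brownian motion with any time change, and Riesz potentials of white noise with any finite, compactly supported intensity measure. For both families the oracle error is dominated by the error of nonlinear approximation.

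Let us relate this to earlier work. Nonlinear approximation of random functions is studied by Cohen and d'Ales (1997) and by Creutzig, Müller-Gronbach, and Ritter (2007). Refinement of dyadic partitions goes back to Birman and Solomyak (1967), and Binev and DeVore (2004) obtain near-best partitions from exact local errors. These results use more information than finitely many function values.

For function values, Wasilkowski and Gao (1992) and Plaskota, Wasilkowski, and Zhao (2008) treat isolated singularities. Bounds that adapt to the individual function are known for classes in which the data give a guaranteed error estimate. Examples are monotone functions, see Gaillard, Gerchinovitz, and de Montbrun (2023), and the cones of Clancy, Ding, Hamilton, Hickernell, and Zhang (2014). The saturation assumption of finite element analysis, see Bank and Weiser (1985), plays a similar role. The comparison with an oracle follows Donoho and Johnstone (1994), where the design is fixed.

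In our setting no guaranteed estimate exists. An observed increment may be small by chance although the path oscillates strongly between the two points. Such events cause the transition in (2), and the main work is to control them without any independence.

Section 2 contains the assumptions and Section 3 the method. The results are stated in Section 4 and proved in Sections 5–7.

## 2. Regularity Assumptions

A *cell of level $j$* is a closed dyadic subcube of $D$ with side length $2^{-j}$. Its volume is denoted by $|Q|$. Throughout, $Y$ is a measurable Gaussian random function with bounded realizations, separable on each cell. Its mean need not vanish.

Fix integers $r\ge0$ and $G\ge\max(r,1)$. Let $\Pi_r$ be the space of polynomials of total degree at most $r$, and put
$$\sigma_Q=\Big(E\inf_{P\in\Pi_r}\sup_{t\in Q}|Y(t)-P(t)|^2\Big)^{1/2}.$$
Note that $\sigma_{Q'}\le\sigma_Q$ if $Q'\subset Q$.

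Let $T_Q$ be the regular grid of $(G+1)^d$ points in $Q$ that includes the vertices. A *contrast on $Q$* is a random variable $\sum_{t\in T_Q}z_tY(t)$ such that $\sum|z_t|\le1$ and $\sum z_tP(t)=0$ for all $P\in\Pi_r$. For $\nu\in\mathbb N$ we use the following saturation condition.

**(S$_\nu$)** *There is $\kappa>0$ such that every cell $Q$ carries a vector $\xi_Q$ of $\nu$ contrasts whose covariance matrix has no eigenvalue below $\kappa^2\sigma_Q^2$.*

The basic case is $\nu=1$. We will verify it for two families.

**(I) Time changes.** Here $d=1$, $r=0$, and $Y=X\circ f$. The process $X$ is a fractional Brownian motion with Hurst index $0<H<1$, and $f$ is a *clock*, i.e., a nondecreasing function on $[0,1]$ with $f(0)=0$. We write $f[I]$ for the increment of $f$ over an interval $I$. The clock is *doubling* if $f[I]\le C f[I']$ for some $C$ and all adjacent intervals of equal length.

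**(II) Potentials of inhomogeneous noise.** Here $d$ and $r$ are arbitrary, and
$$Y(t)=\int_{\mathbb R^d}|t-y|^\gamma\,W(dy).$$
The exponent $\gamma>0$ is not an integer, and $W$ is Gaussian white noise whose control measure $\mu$ is any finite measure with compact support.

The processes (1) studied by Müller-Gronbach and Ritter satisfy (S$_\nu$) as well, with $r=0$ and $G$ sufficiently large. This follows from their Lemma 1, applied to $\nu$ adjacent increments.

We measure the difficulty of $Y$ in $L_p$, $1\le p\le\infty$, by
$$\beta_k=\sup_{\mathcal E}\ \Big(\sum_{Q\in\mathcal E}|Q|\Big)^{1/p}\min_{Q\in\mathcal E}\sigma_Q ,\tag{3}$$
where $\mathcal E$ runs through all families of at least $k$ cells of a common level. The sequence $\beta_k$ is nonincreasing, and $\beta_1=\sigma_D$.

This quantity is dominated by the error bound of an ideal mesh. For $p<\infty$ and every partition $\mathcal P$ of $D$ into $k$ cells,
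$$\beta_{2k}^p\le 2\sum_{Q\in\mathcal P}|Q|\,\sigma_Q^p .$$
Indeed, at most $k$ members of $\mathcal E$ properly contain a cell of $\mathcal P$, and each of the others lies in a cell of $\mathcal P$.

## 3. The Adaptive Method

A *method* $\widetilde Y$ with $n$ observations chooses its points sequentially. The points and the prediction may depend measurably on earlier observations and on random numbers that are independent of $Y$. The method is *nonadaptive* if the points do not depend on the observations. We put
$$e(\widetilde Y,L_p)=\big(E\|Y-\widetilde Y\|_p^p\big)^{1/p}\quad(p<\infty),\qquad e(\widetilde Y,L_\infty)=E\sup_D|Y-\widetilde Y|,$$
$$e(\widetilde Y,\mathrm{Int})=\Big(E\Big|\int_DY(t)\,dt-\widetilde Y\Big|^2\Big)^{1/2}.$$

Let $P_QY\in\Pi_r$ be the least squares fit to the values of $Y$ on $T_Q$, and let $R_Q=Y-P_QY$. With a constant $c_0=c_0(d,r,G)\ge 1$,
$$\sup_Q|R_Q|\le c_0\inf_{P\in\Pi_r}\sup_Q|Y-P| .\tag{4}$$

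Our method depends on an integer $J\ge2$. Put
$$M=2^{Jd},\qquad L=J^2,\qquad\mathcal N=\{1,2^d,2^{2d},\dots,M\}.$$
Initially all cells of level $J$ are *active*. Round $\ell$, for $\ell=J,\dots,L-1$, consists of three steps.

1. For each active cell $Q$ of level $\ell$, observe $Y$ on $T_Q$ and at an independent uniformly distributed point $U_Q\in Q$. Let $\eta_Q$ be the maximum of $|R_Q|$ over these points.

2. For $N=2^{id}\in\mathcal N$, call the cells of level $\ell-J+i$ the *$N$-blocks*. Each of them consists of $M/N$ cells of level $\ell$. The *score* of a block is the largest $\eta_Q$ among its active cells of level $\ell$, or zero if there are none. For each $N\in\mathcal N$, *select* the $N$ highest scoring $N$-blocks, with a fixed rule for ties.

3. If an active cell of level $\ell$ lies in some selected block, its $2^d$ children become active. Otherwise the cell is *final*.

All active cells of level $L$ are final, and $Y$ is observed on their grids.

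The choice $N=M$ alone would give the usual refinement of the cells with the largest indicators. Smaller values of $N$ also refine inconspicuous cells that lie near a very large indicator.

For reconstruction we predict $P_QY$ on each final cell $Q$, with a fixed convention on common boundaries. For integration we draw one more independent uniform point $U_Q'$ in each final cell and predict
$$\sum_{Q\text{ final}}\Big(\int_QP_QY\,dt+|Q|\,R_Q(U'_Q)\Big).\tag{5}$$
Stratified sampling on an adaptive partition is used in a similar way by Novak (1992).

Each level has at most $2^d(J+1)M$ active cells. Hence the number of observations is at most
$$n(J)=2^d\big((G+1)^d+2\big)(J+1)J^2M .$$
For $n\ge n(2)$ we take the largest $J$ with $n(J)\le n$ and denote the method by $\widehat Y_n$. Then $J$ is of order $\ln n$, and $M$ is of order $n/(\ln n)^3$. The method does not depend on $p$, $\nu$, or $\kappa$.

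## 4. Results and Remarks

We use $c$ for positive constants whose value may change, and we write $A\lesssim B$ for $A\le c\,(\ln n)^c\,B$. We always assume $n\ge n(2)$.

**Theorem 1.** *Suppose that $Y$ satisfies (S$_\nu$). The following bounds hold with constants that depend only on $d,r,G,\nu,\kappa$, and $p$.*

*(a) For $1\le p<\infty$ and $\lambda=\min(\nu,p)$,*
$$e(\widehat Y_n,L_p)^p\lesssim\beta_M^\lambda\,\max_{k\le M}\frac kM\,\beta_k^{p-\lambda}+\sigma_D^pM^{1-J}.$$

*(b) With $p=1$ in (3) and $\lambda=\min(\nu,2)$,*
$$e(\widehat Y_n,\mathrm{Int})^2\lesssim\frac{\beta_M^\lambda}{M}\,\max_{k\le M}\frac kM\,\beta_k^{2-\lambda}+\sigma_D^2M^{1-J}.$$

*(c) With $p=\infty$ in (3),*
$$e(\widehat Y_n,L_\infty)\lesssim\max_{k\le M}\min\big(\beta_k,k^{1/\nu}\beta_M\big)+\max_{Q\text{ of level }L}\sigma_Q+\sigma_DM^{1-J}.$$

The factor $M^{1-J}$ decays faster than any power of $n$. For $\nu=1$ and $p=2$ the main term in (a) is at most the product of $\beta_M$ and the average of $\beta_1,\dots,\beta_M$.

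Next we compare $\beta_k$ with two benchmarks. Let $e_k(L_p)$ and $e_k(\mathrm{Int})$ denote the minimal errors of methods with $k$ observations that are tailored to the law of $Y$. Let
$$\tau_k(L_p)=\Big(E\inf_{S\in\Sigma_k}\|Y-S\|_p^p\Big)^{1/p}$$
denote the error of nonlinear approximation. In case (I), $\Sigma_k$ consists of the piecewise polynomials of an arbitrary fixed degree $\rho$ with $k$ free knots. In case (II), it consists of the sums of $k$ terms $P\cdot1_Q$, where $P\in\Pi_r$ and $Q$ is any cell.

**Theorem 2.** *Let $1\le p<\infty$. There is an integer $C$, independent of $k$, $f$, and $\mu$, with the following properties.*

*(a) In case (I), condition (S$_1$) holds with $\kappa=\kappa(H)$, and*
$$\beta_{Ck}\le C\min\big(e_k(L_p),\tau_k(L_p)\big).$$
*For $H=1/2$ and $p=1$ we also have $\beta_{Ck}\le C\sup_{i\ge k}\sqrt i\,e_i(\mathrm{Int})$. If $f$ is doubling, then (S$_\nu$) holds with $\nu=G$.*

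*(b) In case (II), condition (S$_1$) holds for $G\ge G_0(d,r,\gamma)$, with $\kappa$ independent of $\mu$, and $\beta_{Ck}\le C\,\tau_k(L_p)$.*

Inserting $\beta_k=O(k^{-s})$ into Theorem 1(a) gives the exponent $\min(s,(\nu s+1)/p)$. This proves the following result.

**Corollary 1.** *Let $1\le p<\infty$, and let $Y$ be of type (I), or of type (II) with $G\ge G_0$. If $\tau_k(L_p)=O(k^{-s})$, then, with constants depending on $Y$,*
$$e(\widehat Y_n,L_p)\lesssim n^{-\min(s,(s+1)/p)} .$$
*In case (I) the same holds if $e_k(L_p)=O(k^{-s})$. For doubling clocks and $G\ge p$ the exponent is $s$.*

We turn to optimality. For the next two theorems let $Y=X\circ f$ with $X$ a Brownian motion, and take $r=0$, $G=1$. Let $a=(a_k)$ be a positive sequence such that
$$\sqrt k\,a_k\ \text{ is nonincreasing},\qquad a_{2k}\ge\delta\,a_k\ \text{ for some }\delta>0.\tag{6}$$
Let $F(a,L_p)$ be the class of continuous clocks with $f(1)\le a_1^2$ and $e_k(L_p)\le a_k$ for all $k$. Define $F(a,\mathrm{Int})$ in the same way by the bounds $e_k(\mathrm{Int})\le a_k/\sqrt k$. Put
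$$\Phi_p(n)=a_n\,\max_{k\le n}\frac kn\,a_k^{p-1}.$$

**Theorem 3.** *Assume (6) and let $1\le p<\infty$. Then*
$$c\,\Phi_p(n)\le\inf_{\widetilde Y}\ \sup_{f\in F(a,L_p)}e(\widetilde Y,L_p)^p\lesssim\Phi_p(n),$$
$$c\,\frac{\Phi_2(n)}n\le\inf_{\widetilde Y}\ \sup_{f\in F(a,\mathrm{Int})}e(\widetilde Y,\mathrm{Int})^2\lesssim\frac{\Phi_2(n)}n .$$
*The infima are over all methods with $n$ observations, and $\widehat Y_n$ achieves the upper bounds. The first statement remains true if $F(a,L_p)$ is defined by $\tau_k(L_p)\le a_k$. For nonadaptive methods the maximal errors are at least $c\,a_1n^{-1/p}$ and $c\,a_1n^{-1}$, respectively. The constants depend only on $p$, $\delta$, and $\rho$.*

**Corollary 2.** *For $a_k=k^{-s}$ with $s\ge1/2$, the exponents of the errors in Theorem 3 are as follows, up to logarithmic factors.*

| problem | $f$ known | $f$ unknown, adaptive | $f$ unknown, nonadaptive |
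|---|---|---|---|
| $L_p$-reconstruction | $s$ | $\min(s,\,(s+1)/p)$ | at most $1/p$ |
| integration | $s'=s+1/2$ | $\min(s',\,s'/2+3/4)$ | at most $1$ |

The loss for $(p-1)s>1$ is not caused by letting $f$ vary with $n$, and it is not confined to rare realizations. This is the content of the first two parts of the next theorem.

**Theorem 4.** *Let $\widetilde Y_n$ be any sequence of methods with $n$ observations. In (a) and (b) let $1<p<\infty$, $s\ge1/2$, $(p-1)s>1$, and $a_k=k^{-s}$.*

*(a) There is a single continuous clock such that $e_k(L_p)$ and $\tau_k(L_p)$ are $O(k^{-s})$, while*
$$\limsup_{n\to\infty}\ n^{(s+1)/p}\,\ln n\cdot e(\widetilde Y_n,L_p)=\infty .$$

*(b) For every large $n$ there is $f\in F(a,L_p)$ such that, with probability at least $1/32$,*
$$\|Y-\widetilde Y_n\|_p\ge c\,n^{-1/p-s^2/(1+s)} .$$
*Here $1/p+s^2/(1+s)<s$.*

*(c) Let $0<\alpha\le1/3$, and let $F_\alpha$ be the class of clocks with $f[I]\le|I|^\alpha$ for all intervals $I$. Then*
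$$\sup_{f\in F_\alpha}e(\widetilde Y_n,L_\infty)\ge c\,n^{-1/6},\qquad\sup_{f\in F_\alpha}e(\widehat Y_n,L_\infty)\lesssim n^{-1/6}.$$

**Remark 1.** For a known continuous clock, observations at the quantiles of $f$ give a uniform error of order $(\ln n/n)^{1/2}$. In Theorem 4(c), ignorance of $f$ thus reduces the exponent from $1/2$ to $1/6$.

**Remark 2.** Suppose that $f$ or $\mu$ is random, independent of the underlying Gaussian noise. Theorems 1 and 2 apply conditionally. In Theorem 1(a) with $\nu=1$, bound the maximum by twice the sum over $k=1,2,4,\dots$, and use Hölder's inequality. It follows that the first assertion of Corollary 1 remains valid, provided that the conditional quantity $\sigma_D$ has a finite $p$-th moment. This covers non-Gaussian models such as compound Poisson processes with centered normal jumps and variance gamma processes without drift.

**Remark 3.** Our lower bounds concern $d=1$, $\nu=1$, and Brownian motion. We do not claim that Theorem 1 is sharp for other subclasses. We have not optimized the logarithmic factors, so for the smooth model (1) the result of Müller-Gronbach and Ritter, which gives the exact constant, is more precise.

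## 5. Proof of Theorem 1

We may assume $\sigma_D>0$.

5.1. **Preliminary estimates.** By (4) and Gaussian concentration, see Ledoux (2001),
$$P\Big(\sup_Q|R_Q|>c_0\sigma_Q(1+x)\Big)\le e^{-x^2/2},\qquad x\ge0.$$
There are at most $2\cdot2^{dL}=2M^J$ cells of level at most $L$. Hence there is $\Lambda$ with $1\le\Lambda\le cJ$ such that the event
$$\Omega_0=\Big\{\sup_Q|R_Q|\le\Lambda\sigma_Q\ \text{ for all cells of level at most }L\Big\}$$
has probability at least $1-M^{-2J}$. This event depends only on $Y$.

Every $\sup_Q|R_Q|$ is at most $c_0\inf_P\sup_D|Y-P|$, and the moment of order $2q$ of this variable is at most $c\,\sigma_D^{2q}$. The Cauchy–Schwarz inequality gives
$$E\Big(1_{\Omega_0^c}\,\max_Q\sup_Q|R_Q|^q\Big)\le c\,\sigma_D^qM^{-J}\tag{7}$$
for each fixed $q\ge1$, where the maximum is over the cells of level at most $L$.

We need a weighted small ball estimate.

**Lemma 1.** *Let $\Gamma$ be standard normal in $\mathbb R^\nu$. Let $F$ be a positive function on $\mathbb R^\nu$ such that $\ln F$ is Lipschitz continuous with constant $K$. For every Borel set $S$,*
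$$E\big(F(\Gamma)1_S(\Gamma)\big)\le c\,(1+K)^\nu\operatorname{vol}(S)\,EF(\Gamma).$$

*Proof.* Let $\phi$ be the density of $\Gamma$, and put $\varrho=1/(1+K)$. Given $x$, consider the ball of radius $\varrho/2$ with center $x-\varrho x/(2|x|)$ if $|x|\ge\varrho/2$, and with center $0$ otherwise. Its points $y$ satisfy $|y-x|\le\varrho$ and $|y|\le\max(|x|,1/2)$. Therefore $F(y)\phi(y)\ge e^{-9/8}F(x)\phi(x)$. Integration over the ball yields $F(x)\phi(x)\le c\,\varrho^{-\nu}EF(\Gamma)$. Now integrate over $x\in S$. □

5.2. **Properties of the adaptive design.** Fix a round $\ell$ with $J\le\ell<L$, and put
$$b_k=\max(\beta_k,\sigma_DM^{-J}),\qquad\theta_k=\Lambda\,b_k\,(2^{\ell d}/M)^{1/p}.$$
The thresholds $\theta_k$ are nonincreasing in $k$ and nondecreasing in $\ell$. Moreover,
$$\ln(\theta_1/\theta_M)\le J\ln M\lesssim1 .\tag{8}$$

A cell $Q$ of level $\ell$ is called *masked* if $|\xi_B|_\infty\le\theta_M$ for some cell $B\supset Q$, where $B=Q$ is allowed. This property depends only on $Y$. There are at most $L$ such cells $B$. By (S$_\nu$), the density of $\xi_B$ is bounded by $c\,\sigma_B^{-\nu}\le c\,\sigma_Q^{-\nu}$. Thus, for $\sigma_Q>0$,
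$$P(Q\text{ is masked})\lesssim(\theta_M/\sigma_Q)^\nu .\tag{9}$$

**Lemma 2.** *Let $N\in\mathcal N$.*

*(i) Fewer than $N$ of the $N$-blocks $A$ satisfy $\Lambda\sigma_A>\theta_N$.*

*(ii) On $\Omega_0$, an $N$-block that is not selected has score at most $\theta_N$.*

*(iii) On $\Omega_0$, a cell of level $\ell$ that is final or not active is masked.*

*Proof.* Any $N$ of the $N$-blocks have total volume $M2^{-\ell d}$, so (i) follows from (3).

On $\Omega_0$ the score of $A$ is at most $\Lambda\sigma_A$. If an unselected block had a score above $\theta_N$, so would the $N$ selected ones, contrary to (i). This proves (ii).

A cell as in (iii) lies in a final cell $B$ of some level $\ell'\le\ell$. In round $\ell'$ the cell $B$ was an unselected $M$-block. Contrasts annihilate $\Pi_r$, so that $|\xi_B|_\infty\le\max_{T_B}|R_B|\le\eta_B$. Apply (ii) in round $\ell'$ and use the monotonicity of $\theta_M$ in $\ell$. □

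Put
$$m_Q(u)=\frac{|\{t\in Q:|R_Q(t)|>u\}|}{|Q|},$$
and let $m(u)$ be the sum of $m_Q(u)$ over the final cells of level $\ell$. The next lemma is the key estimate. A direct application of (9) would produce one term for each cell with large $\sigma_Q$. We obtain one term for each *block*.

**Lemma 3.** *If $N\in\mathcal N$ and $u\ge2\theta_N$, then*
$$E\big(1_{\Omega_0}\,m(u)\big)\lesssim N\,(\theta_M/u)^\nu .$$

*Proof.* On $\Omega_0$ we have $m_Q(u)=0$ unless $\Lambda\sigma_Q>u$. By Lemma 2(i), the cells with $\Lambda\sigma_Q>u$ lie in fewer than $N$ deterministic $N$-blocks. It suffices to show that one such block $A$ contributes $\lesssim(\theta_M/u)^\nu$.

The block contains at most $M$ cells of level $\ell$. By Lemma 2(iii) and (9), those with $\sigma_Q>Mu$ contribute $\lesssim M(\theta_M/(Mu))^\nu\le(\theta_M/u)^\nu$. The remaining relevant cells are covered by at most $cJ$ classes of the form
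$$\mathcal C=\{Q\subset A\text{ of level }\ell:\ v<\sigma_Q\le2v\},\qquad v\ge u/\Lambda .$$
Fix a nonempty class, and let $Z$ be the sum of $m_Q(u)$ over its final cells.

We first use the random points. Define
$$\psi(x)=\min\big(1,M^{2x/u-2}\big),\qquad W_Q=\frac1{|Q|}\int_Q\psi(|R_Q(t)|)\,dt .$$
Since $\psi=1$ on $[u,\infty[$ and $\psi\le1/M$ on $[0,u/2]$,
$$m_Q(u)\le W_Q\le m_Q(u/2)+1/M .\tag{10}$$
Let $W$, $W^{a}$, and $W^{m}$ be the sums of $W_Q$ over all cells, the active cells, and the masked cells of $\mathcal C$, respectively. By Lemma 2(iii) we have on $\Omega_0$
$$W\le W^a+W^m,\qquad Z\le\min(W^a,W^m).$$

If $A$ is selected, then $Z=0$. If it is not, Lemma 2(ii) shows that on $\Omega_0$ every active $Q\in\mathcal C$ satisfies $|R_Q(U_Q)|\le u/2$. Condition on $Y$ and on the random points of the earlier rounds. This determines $1_{\Omega_0}$, $W$, $W^a$, and $W^m$. By (10), the conditional probability that $|R_Q(U_Q)|\le u/2$ for all active $Q\in\mathcal C$ is
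$$\prod_{Q\in\mathcal C\text{ active}}\big(1-m_Q(u/2)\big)\le\exp(1-W^a).$$
For $x>0$ and $y\ge0$ we have $\min(x,y)\,e^{1-x}\le\min(x,y)/x\le2y/(x+y)$. Hence
$$E(1_{\Omega_0}Z)\le2\,E\Big(\frac{W^m}W\Big)\le2\sum_{Q\in\mathcal C}\ \sum_{B\supset Q}E\Big(\frac{W_Q}W\,1_{\{|\xi_B|_\infty\le\theta_M\}}\Big).\tag{11}$$
The right-hand side no longer involves the design.

Fix $Q$ and $B$, and put $\Gamma=\operatorname{Cov}(\xi_B)^{-1/2}(\xi_B-E\xi_B)$. Since $\sigma_B>v$, the event in (11) has the form $\{\Gamma\in S\}$ with
$$\operatorname{vol}(S)\le\big(2\theta_M/(\kappa v)\big)^\nu.$$
For $Q'\in\mathcal C$ and $t\in Q'$ write
$$R_{Q'}(t)=R^\circ_{Q'}(t)+\langle h_{Q'}(t),\Gamma\rangle,\qquad h_{Q'}(t)=\operatorname{Cov}(R_{Q'}(t),\Gamma).$$
The family $R^\circ$ is independent of $\Gamma$. By (4),
$$|h_{Q'}(t)|\le(\operatorname{Var}R_{Q'}(t))^{1/2}\le2c_0v .$$

The function $\ln\psi$ has Lipschitz constant $2\ln M/u$. For fixed $R^\circ$, both $\ln W_Q$ and $\ln W$ are therefore Lipschitz functions of $\Gamma$ with constant $4c_0v\ln M/u$. Apply Lemma 1 conditionally on $R^\circ$ to $F=W_Q/W$. Since $v\ge u/\Lambda$, we get
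$$E\Big(\frac{W_Q}W\,1_S(\Gamma)\Big)\le c\,\Big(\frac{\theta_M}v+\frac{\theta_M\ln M}u\Big)^\nu E\Big(\frac{W_Q}W\Big)\lesssim\Big(\frac{\theta_M}u\Big)^\nu E\Big(\frac{W_Q}W\Big).$$
In (11) there are at most $L$ cells $B$ for each $Q$, and $\sum_{Q\in\mathcal C}W_Q/W=1$. Thus $E(1_{\Omega_0}Z)\lesssim(\theta_M/u)^\nu$. □

**Lemma 4.** *Let $q\ge1$ be fixed and $\lambda=\min(\nu,q)$. With summation over the final cells of level $\ell$,*
$$E\Big(1_{\Omega_0}\sum_Q\frac1{|Q|}\int_Q|R_Q|^q\,dt\Big)\lesssim\theta_M^\lambda\,\max_{k\le M}k\,\theta_k^{q-\lambda}.$$

*Proof.* The left-hand side equals $q\int_0^\infty u^{q-1}E(1_{\Omega_0}m(u))\,du$. Since $m(u)\le2^d(J+1)M$, the range $u<2\theta_M$ contributes $\lesssim M\theta_M^q$. For $u\ge2\theta_1$ the integrand vanishes, by Lemma 2(i) with $N=1$.

Every other $u$ satisfies $2\theta_N\le u<2\theta_k$ for some $N\in\mathcal N\setminus\{1\}$ and $k=N/2^d$. Lemma 3 gives
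$$u^q\,E(1_{\Omega_0}m(u))\lesssim N\,\theta_M^\lambda\,u^{q-\lambda}\lesssim k\,\theta_M^\lambda\,\theta_k^{q-\lambda}.$$
Integrate with respect to $du/u$ and use (8). □

5.3. **Upper bounds for reconstruction.** Let $p<\infty$. Apply Lemma 4 with $q=p$, multiply by $2^{-\ell d}$, and sum over $\ell<L$. On $\Omega_0$, the final cells of these levels contribute
$$\lesssim b_M^\lambda\,\max_{k\le M}\frac kM\,b_k^{p-\lambda}$$
to $e(\widehat Y_n,L_p)^p$. If $\beta_M\ge\sigma_DM^{-J}$, then $b_k=\beta_k$ for all $k\le M$. Otherwise the expression is at most $\sigma_D^pM^{-J}$.

The final cells of level $L$ have total volume $\lesssim M^{1-J}$, and on $\Omega_0$ the error on them is at most $\Lambda\sigma_D$. Together with (7) this proves (a).

Let $p=\infty$, so that $\theta_k=\Lambda b_k$ in every round. Let $Z$ be the largest value of $\sup_Q|R_Q|$ over the final cells of level less than $L$, or zero if there are none. If $u\ge\theta_k$, each level contains fewer than $k$ cells with $\Lambda\sigma_Q>u$. Lemma 2(iii) and (9) give
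$$P(\Omega_0\cap\{Z>u\})\lesssim\min\big(1,k(\theta_M/u)^\nu\big)\le\min\big(1,k^{1/\nu}\theta_M/u\big).$$
For $\theta_k\le u<\theta_{k-1}$ and $2\le k\le M$ it follows that
$$u\,P(\Omega_0\cap\{Z>u\})\lesssim\min\big(\theta_{k-1},(k-1)^{1/\nu}\theta_M\big).$$
On $\Omega_0$ we have $Z\le\theta_1$. By (8),
$$E(1_{\Omega_0}Z)\lesssim\max_{k\le M}\min\big(b_k,k^{1/\nu}b_M\big).$$
If $b_M\ne\beta_M$, the right-hand side is at most $\sigma_DM^{1-J}$. On $\Omega_0$ the error on a cell $Q$ of level $L$ is at most $\Lambda\sigma_Q$. With (7) we obtain (c).

5.4. **Upper bounds for integration.** Given $Y$ and the final partition, the terms of (5) are independent and unbiased for the integrals over the cells. Hence
$$e(\widehat Y_n,\mathrm{Int})^2\le E\sum_{Q\text{ final}}|Q|\int_QR_Q^2\,dt .$$
Define the thresholds with $p=1$, apply Lemma 4 with $q=2$, and multiply by $2^{-2\ell d}$. On $\Omega_0$, the levels below $L$ contribute
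$$\lesssim M^{-2}\,b_M^\lambda\,\max_{k\le M}k\,b_k^{2-\lambda}.$$
The passage from $b_k$ to $\beta_k$, the level $L$, and the complement of $\Omega_0$ are treated as in Section 5.3. This proves (b). □

## 6. Proof of Theorem 2

In this section $\mathcal E$ is a family of $K$ cells of level $j$, and $\sigma=\min_{Q\in\mathcal E}\sigma_Q>0$.

6.1. **A preliminary estimate.** The following lemma accounts for knots that depend on the realization.

**Lemma 5.** *Let each of $V_1,\dots,V_K$ be an average of absolute values of centered Gaussian variables, with respect to a deterministic probability measure. If $EV_i\ge v>0$ for all $i$ and $k\le K/8$, then*
$$E\min_{\#S\ge K-k}\ \sum_{i\in S}V_i^p\ge K\,(v/2)^p .$$

*Proof.* By Minkowski's inequality, $V_i'=V_i/EV_i$ has second moment at most $\pi/2$. The sum of any $k$ of the $V'_i$ is at most $(k\sum_iV_i'^2)^{1/2}$, and this has expectation at most $(kK\pi/2)^{1/2}\le K/2$. The case $p=1$ follows. Hölder's and Jensen's inequalities give the general case. □

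6.2. **Time changes.** We use the local nondeterminism of fractional Brownian motion, due to Pitt (1978):
$$\operatorname{Var}\big(X(x)\mid X(x'),\ |x'-x|\ge w\big)\ge c\,w^{2H},\qquad0<w\le x.\tag{12}$$

Self-similarity and stationarity of increments give $\sigma_Q\le c\,f[Q]^H$. Half the increment of $Y$ over $Q$ is a contrast with variance $f[Q]^{2H}/4$. This proves (S$_1$).

Suppose that $f$ is doubling, and let $t_0<\dots<t_G$ be the points of $T_Q$. Then $f(t_i)-f(t_{i-1})\ge c\,f[Q]$. By (12), each of the contrasts $(Y(t_i)-Y(t_0))/2$, $1\le i\le G$, has conditional variance at least $c\,f[Q]^{2H}$ given the others. The reciprocals of these variances form the diagonal of the inverse covariance matrix. Bounding its largest eigenvalue by its trace, we obtain (S$_G$).

Every $Q\in\mathcal E$ satisfies $f[Q]\ge w:=c\,\sigma^{1/H}$. Order $\mathcal E$ from left to right. The *span* of a group of cells is its convex hull.

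*The bound by $e_k$.* Given the observations of any method, the conditional covariance of $Y$ is the one belonging to the realized design, regarded as fixed. See Traub, Wasilkowski, and Woźniakowski (1988, Chapter 6). It therefore suffices to bound conditional variances for fixed designs.

Let $K\ge12k$, and form $\lfloor K/3\rfloor$ disjoint triples of consecutive members of $\mathcal E$. A design of $i=\lfloor K/12\rfloor$ points misses the interiors of $K'\ge K/6$ of their spans. Call these spans free. By (12), the conditional variance of $Y(t)$ is at least $c\,\sigma^2$ on the middle cell of each free span. Hence
$$e_k(L_p)^p\ge e_i(L_p)^p\ge c\,K2^{-j}\sigma^p,$$
which means $\beta_{12k}\le c\,e_k(L_p)$.

Now let $H=1/2$. For each free span $[t,t']$ put
$$h(x)=\min\big(1,\ (x-f(t))/w,\ (f(t')-x)/w\big),\qquad f(t)\le x\le f(t'),$$
and put $h=0$ elsewhere. The variable $\int h'\,dX$ has variance $2K'/w$ and is uncorrelated with the observations. Its covariance with $\int_0^1Y\,dt$ equals $\int_0^1h\circ f\,dt\ge K'2^{-j}$. Thus $e_i(\mathrm{Int})^2\ge K'2^{-2j}w/2$, and so $K2^{-j}\sigma\le c\sqrt i\,e_i(\mathrm{Int})$, as required.

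*The bound by $\tau_k$.* Form $K'=\lfloor K/(2\rho+4)\rfloor$ disjoint groups of $2\rho+4$ consecutive members of $\mathcal E$. If $K\ge Ck$ with $C$ large, then $K'\ge8k$. In a given group, let $t_0,\dots,t_{\rho+1}$ be the left endpoints of the cells in even positions. Let $z_0,\dots,z_{\rho+1}$ be the weights of the divided difference at these points, normalized by $\max|z_i|=1$. Put
$$V=2^j\int_0^{2^{-j}}\Big|\sum_iz_iY(t_i+x)\Big|\,dx .$$
The values $f(t_i+x)$ have distance at least $w$ from each other and from $0$. So (12) yields $EV\ge c\,\sigma$.

If $S$ is a polynomial of degree at most $\rho$ in the interior of the span, we may replace $Y$ by $Y-S$ in the definition of $V$. The integral of $|Y-S|^p$ over the span is then at least $c\,2^{-j}V^p$. For $S\in\Sigma_k$ this applies to all but $k$ groups. Lemma 5 gives $\tau_k(L_p)^p\ge c\,K2^{-j}\sigma^p$, which completes the proof of (a).

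6.3. **Potentials.** Rescaling a cell to $D$ preserves the family (II). Hence it suffices to derive local estimates on $D$ that are uniform in $\mu$.

Let $u_y$ be the difference between $|\cdot-y|^\gamma$ and its $L_2(D)$-projection onto $\Pi_r$, and put $\gamma'=\min(\gamma,1)$. We claim that
$$\|u_y\|_\infty+\sup_{t\ne t'}\frac{|u_y(t)-u_y(t')|}{|t-t'|^{\gamma'}}\le c\,\|u_y\|_2,\qquad y\in\mathbb R^d.\tag{13}$$
For $y$ in a compact set the left-hand side is bounded. The norm $\|u_y\|_2$ is continuous in $y$, and it is positive because $\gamma$ is not an integer.

For large $|y|$ write $y=|y|\,e$. Let $H_e$ be the homogeneous Taylor term of degree $r+1$ of $|\cdot-e|^\gamma$ at $0$. It does not vanish, since $H_e(-e)=\binom\gamma{r+1}$. As $|y|\to\infty$, the function $|y|^{r+1-\gamma}u_y$ converges in $C^1(D)$, uniformly in $e$, to $H_e$ minus its projection onto $\Pi_r$. This limit is nonzero and continuous in $e$, and (13) follows.

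Next we show that, for $G\ge G_0$,
$$\max_{T_D}|u_y-P|\ge\|u_y\|_2/2\qquad\text{for all }P\in\Pi_r.\tag{14}$$
Normalize so that $\|u_y\|_2=1$, and suppose that (14) fails. Then $\max_{T_D}|P|\le c$ by (13). The Lipschitz constant of $P$ satisfies
$$\operatorname{Lip}P\le c\,\|P\|_\infty\le c\,\big(\max_{T_D}|P|+\operatorname{Lip}P/G\big),$$
so it is bounded for large $G$. By (13), $\|u_y-P\|_\infty\le1/2+c\,G^{-\gamma'}<1$ for large $G$. This contradicts $\|u_y-P\|_2\ge\|u_y\|_2=1$.

Let $Z=\int u_y\,W(dy)$, which is $Y$ minus its projection onto $\Pi_r$, and put $\omega^2=E\|Z\|_2^2=\int\|u_y\|_2^2\,\mu(dy)$. From (13) we get
$$EZ(t)^2\le c\,\omega^2,\qquad E(Z(t)-Z(t'))^2\le c\,\omega^2|t-t'|^{2\gamma'} .$$
Dudley's entropy bound yields $\sigma_D\le c\,\omega$. From (14) we get $\sum_{t\in T_D}ER_D(t)^2\ge\omega^2/4$. For $t\in T_D$ the variable $R_D(t)$ is a bounded multiple of a contrast, so (S$_1$) holds.

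Finally, $E\|Z\|_1=c\int_D(EZ(t)^2)^{1/2}dt\ge c\,\omega\ge c\,\sigma_D$. The projection is bounded on $L_1$, so $\|Y-P\|_p\ge c\,\|Z\|_1$ for all $P\in\Pi_r$. After rescaling, each $Q\in\mathcal E$ thus carries a variable $V_Q$ as in Lemma 5 with
$$EV_Q\ge c\,\sigma,\qquad\inf_{P\in\Pi_r}\int_Q|Y-P|^p\,dt\ge c\,|Q|\,V_Q^p .$$
A function from $\Sigma_k$ is a polynomial in the interior of all but $k$ cells of level $j$. Lemma 5 gives $\beta_{8k}\le c\,\tau_k(L_p)$. □

## 7. Proofs of Theorems 3 and 4

7.1. **Upper bounds.** Consider any of the classes in Theorem 3, with $p=1$ in (3) for integration. Theorem 2(a), the bound $\beta_1\le c\,a_1$, and (6) give $\beta_k\le c\,a_k$ for all $k$. Moreover, (6) implies $a_M\lesssim a_n$ and $a_n\ge n^{-c}a_1$. The upper bounds now follow from Theorem 1 with $\nu=1$.

For $f\in F_\alpha$ and $p=\infty$ we have $\beta_k\le c\,k^{-1/2}$, because one among any $k$ cells of a level has $f[Q]\le1/k$. Also $\sigma_Q\le c\,2^{-\alpha L/2}$ on level $L$. Since $\min(k^{-1/2},kM^{-1/2})\le M^{-1/6}$, Theorem 1(c) gives the upper bound in Theorem 4(c).

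7.2. **A family of clocks.** Let $1\le N\le n$, and let $K$ be a multiple of $N$ with $4n\le K\le5n$. Divide $[0,1]$ into $K$ equal intervals $I_i$, and form $N$ groups of $K/N$ consecutive intervals. In each group declare at most one interval *heavy*. Put $w_i=a_N$ if $I_i$ is heavy and $w_i=a_K$ otherwise.

Let $\varphi$ be the Cantor function obtained by keeping, in each step, the two end pieces of relative length $\vartheta\le1/3$. Then $\varphi=1/2$ on $[1/3,2/3]$. Define the continuous clock $f$ by
$$f\Big(\frac{i-1+x}K\Big)-f\Big(\frac{i-1}K\Big)=w_i^2\,\varphi(x),\qquad0\le x\le1.\tag{15}$$

For any clock and $p<\infty$ put
$$\pi_k(f)=\inf\Big(\sum_I|I|\,f[I]^{p/2}\Big)^{1/p},$$
where the infimum is over partitions of $[0,1]$ into at most $k$ intervals. The sum does not increase under refinement. Piecewise constant interpolation at the left endpoints shows that $e_k(L_p)$ and $\tau_k(L_p)$ are at most $c\,\pi_k(f)$.

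For integration, refine the partition so that $|I|\le1/k$. The errors on different intervals are independent, with variances at most $|I|^2f[I]$. Hence $e_{2k}(\mathrm{Int})\le\pi_k(f)/\sqrt k$ with $p=2$. Also $e_1(\mathrm{Int})\le f(1)^{1/2}=\pi_1(f)$.

**Lemma 6.** *If $2\vartheta\le\delta^p$, the clocks (15) satisfy $\pi_k(f)\le c\,a_k$ for all $k$.*

*Proof.* Let $f_1$ have a copy of $a_K^2\varphi$ in every $I_i$, and let $f_2$ have a copy of $a_N^2\varphi$ in every heavy interval and be constant elsewhere. Then $f[I]\le f_1[I]+f_2[I]$. Passing to a common refinement gives $\pi_{2k}(f)\le\pi_k(f_1)+\pi_k(f_2)$. Moreover $\pi_1(f)^2\le Ka_K^2+Na_N^2\le2a_1^2$.

It thus suffices to consider a clock $f_*$ that has at most one copy of $a_m^2\varphi$ in each of $m$ equal subintervals, where $m\in\{K,N\}$. For $k\le8m$, the uniform partition and (6) give
$$\pi_k(f_*)\le a_m\,(m/k+2)^{1/2}\le c\,a_k .$$
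For $k>8m$ choose $i$ with $2^{i+2}m\le k<2^{i+3}m$. Partition $[0,1]$ at the endpoints of all Cantor intervals of generation $i$. These intervals have total length at most $(2\vartheta)^i$, and $f_*$ is constant between them. Thus $\pi_k(f_*)\le a_m(2\vartheta)^{i/p}\le a_m\delta^i\le\delta^{-3}a_k$. □

For $p<\infty$ we choose $\vartheta$ as in Lemma 6, with $p=2$ for integration. A fixed positive multiple of each clock (15) then belongs to the respective class in Theorem 3. This factor changes all errors by a constant only, and we ignore it.

7.3. **Lower bounds for a random clock.** Choose the heavy intervals at random, independently for the groups. With probability $1/2$ a group is *empty*, i.e., it has no heavy interval. Otherwise its heavy interval is uniformly distributed.

Given $f$, the process has the representation
$$Y\Big(\frac{i-1+x}K\Big)-Y\Big(\frac{i-1}K\Big)=\varphi(x)\,\Delta_i+w_i\,B_i(\varphi(x)).$$
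Here $\Delta_i\sim N(0,w_i^2)$, the $B_i$ are standard Brownian bridges, and all of these are independent.

Let $0<\varepsilon\le a_K/a_N$, and note that $a_K/a_N\le 1/2$ by (6). The density of $N(0,a_N^2)$ is at least $\varepsilon$ times that of $N(0,a_K^2)$. We may therefore generate $\Delta_i$ for a heavy interval as follows. With probability $\varepsilon$ the interval is labeled *disguised*, and $\Delta_i\sim N(0,a_K^2)$. Otherwise $\Delta_i$ has the law $(N(0,a_N^2)-\varepsilon N(0,a_K^2))/(1-\varepsilon)$.

Fix a method $\widetilde Y$ with $n$ observations. An interval is *visited* if its interior contains an observation point. Let $Z'$ be the number of heavy unvisited intervals, and let $Z\le Z'$ be the number of disguised unvisited intervals. Let $\mathcal G$ be the $\sigma$-field generated by $f$, the labels, all $\Delta_i$, the random numbers of the method, the set of visited intervals, and their bridges.

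**Lemma 7.** *We have $EZ\ge\varepsilon N/4$. For $p<\infty$,*
$$E\big(\|Y-\widetilde Y\|_p^p\mid\mathcal G\big)\ge c\,\frac{Z'a_N^p}K,\qquad E\Big(\Big|\int_0^1Y\,dt-\widetilde Y\Big|^2\ \Big|\ \mathcal G\Big)\ge c\,\frac{Z'a_N^2}{K^2},$$
*for reconstruction and integration, respectively. For $1\le p\le\infty$ we have on $\{Z'\ge1\}$*
$$P\big(\|Y-\widetilde Y\|_p\ge c\,a_NK^{-1/p}\mid\mathcal G\big)\ge1/2 .$$

*Proof.* Whether $I_i$ is visited is determined by the random numbers and by the values of $Y$ outside the interior of $I_i$. The law of these data is the same whether we condition on $I_i$ being disguised or on its group being empty. The two conditions have probabilities $\varepsilon N/(2K)$ and $1/2$. Therefore
$$EZ=\frac{\varepsilon N}K\sum_{i=1}^KP(I_i\text{ is unvisited and its group is empty})\ge\frac{\varepsilon N}K\Big(\frac K2-n\Big)\ge\frac{\varepsilon N}4 .$$

For a fixed index set $S$, consider the event that exactly the intervals with $i\in S$ are visited. Neither this event nor the prediction on it depends on the bridges $B_i$ with $i\notin S$. Hence $\widetilde Y$ is $\mathcal G$-measurable, and given $\mathcal G$ the bridges of the unvisited intervals are independent standard bridges.

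On the middle third of a heavy unvisited interval, $Y$ is constant, and its value is conditionally normal with variance $a_N^2/4$. Comparing this value with the mean of $\widetilde Y$ over the middle third gives both statements on reconstruction. The covariance kernel of a Brownian bridge is nonnegative, so $\operatorname{Var}\int_0^1B_i(\varphi(x))\,dx\ge1/36$. This gives the statement on integration. □

*Proof of the lower bounds in Theorem 3.* Take $\varepsilon=a_K/a_N$, and note that $a_K\ge\delta^3a_n$. By Lemma 7, the averages over $f$ of $e(\widetilde Y,L_p)^p$ and $e(\widetilde Y,\mathrm{Int})^2$ are at least
$$c\,a_n\,\frac Nn\,a_N^{p-1}\qquad\text{and}\qquad c\,a_n\,\frac N{n^2}\,a_N ,$$
respectively. Maximize over $N\le n$. For a nonadaptive method take $N=1$. The visited intervals are then independent of $f$, so $EZ'\ge3/8$, and Lemma 7 applies again. □

*Proof of Theorem 4(b).* Take $N=\lceil(5n)^{s/(1+s)}\rceil$, which is at most $n$ for large $n$. Then $a_K/a_N=(N/K)^s\ge1/N$, so $\varepsilon=1/N$ is admissible. The number of disguised intervals is binomial with mean $1/2$, whence $EZ^2\le1$. Therefore
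$$P(Z\ge1)\ge(EZ)^2/EZ^2\ge1/16 .$$
By Lemma 7, the error is at least $c\,N^{-s}K^{-1/p}$ with probability at least $1/32$. This holds on the average over $f$, and hence for some $f$. □

*Proof of the lower bound in Theorem 4(c).* Use the preceding argument with $s=1/2$, $p=\infty$, and $\vartheta=1/3$. It gives $e(\widetilde Y_n,L_\infty)\ge c\,n^{-1/6}$ for some clock (15) with $N\ge K^{1/3}$. Small $n$ are covered by adjusting $c$, since minimal errors are nonincreasing in $n$.

It remains to check the Hölder condition. The function $\varphi$ is Hölder continuous with exponent $1/3$. For $|I|\le1/K$ we thus have $f[I]\le c\,N^{-1}(K|I|)^{1/3}\le c\,|I|^{1/3}$. For $|I|>1/K$ we have $f[I]\le2|I|+4/N\le6|I|^{1/3}$. So a fixed multiple of $f$ belongs to $F_\alpha$. □

*Proof of Theorem 4(a).* Choose integers $n_j$ with $\ln n_j\ge j\,2^{j(s+2)}$. Let $f_j$, $j\ge1$, be independent random clocks as above, with $n=n_j$, $N=1$, $K=4n_j$, and $\varepsilon_j=(4n_j)^{-s}$. Put $\omega_j=2^{-j(s+1)}$. Let $f$ be the continuous clock that increases on $[2^{-j},2^{1-j}]$ like a rescaled copy of $\omega_j^2f_j$.

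For $k\ge2$, partition the $j$-th interval into at most $k_j=\lfloor k2^{-j-1}\rfloor$ pieces as long as $k_j\ge1$, and merge the remaining intervals into one. The increment of $f$ over the latter is at most $c\,k^{-2s}$. By Lemma 6,
$$\pi_k(f)\le c\sum_{k_j\ge1}\omega_jk_j^{-s}+c\,k^{-s}\le c\,k^{-s}$$
for every realization of $f$.

Now apply Lemma 7 to the increments of $Y$ on the $j$-th interval. The other clocks and the increments of $Y$ elsewhere are independent of these, so they may be counted among the random numbers of $\widetilde Y_{n_j}$. Let $Z_j\in\{0,1\}$ be the resulting variable, and put $q_j=P(Z_j=1\mid f)$. We have $q_j\le\varepsilon_j$ and $Eq_j\ge\varepsilon_j/4$. Hence $q_j\ge\varepsilon_j/8$ with probability at least $1/8$.

By Fatou's lemma, there is a realization of $f$ for which this occurs for infinitely many $j$. For this clock and these $j$, Lemma 7 gives
$$e(\widetilde Y_{n_j},L_p)^p\ge c\,2^{-j}\,\omega_j^p\,n_j^{-s-1}.$$
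Thus $n_j^{(s+1)/p}\ln n_j\cdot e(\widetilde Y_{n_j},L_p)\ge c\,j$. □
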